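# Median-PAC Exploration: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Pazis, Parr and How state that the total cost of exploration of their algorithm Median-PAC is nearly linear in the number of state-actions. We show that this theorem is false as printed, so it cannot be proved at full strength: on a family of two-action MDPs the cost is nearly quadratic. We then give a short, self-contained proof of a corrected theorem. If the number of samples kept per state-action exceeds an explicit threshold, and variance is measured at the optimal value function, the unmodified algorithm achieves the published accuracy at less than the published cost. Rewards may be unbounded.

## 1 Introduction

Median-PAC [1] is optimistic value iteration with sample averages replaced by medians of means. Its guarantee, Theorem 5.4 of [1], scales with the variance of a Bellman backup and does not require bounded rewards. The published proof uses seven lemmas, two of them imported from [2]. It truncates the horizon, groups visit counts dyadically, and splits time into residue classes.

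One of its steps is invalid. Lemma 9.5 of [1] is a concentration bound for a *fixed* value function, and Lemma 9.6 applies it to value functions computed from the same samples. Each run produces only a few such functions, but which ones it produces depends on the data, so a union bound does not apply. We show that no other argument can close this gap, because the theorem itself fails (Theorem 6.1).

Once the hypotheses are corrected, three short lemmas suffice (Theorem 5.3). We apply concentration at the optimal value function, derive a one-step inequality for the excess error, and sum it with a supermartingale. Truncation, dyadic grouping and residue classes all disappear, along with two logarithmic factors. The only probabilistic tools are the inequalities of Markov, Cantelli and Ville. The correction preserves the leading term of the published rate and adds a term that depends only logarithmically on the accuracy.

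## 2 Background, notation, and definitions

Consider a finite MDP with states $S$, actions $A$ and discount factor $\gamma\in[0,1)$. Taking $a$ in $s$ yields a reward $r$ of finite variance and a next state $s'\sim p(\cdot|s,a)$. As in [1], the value of every policy at every state-action lies in $[0,Q_{\max}]$. The optimal value functions are $V^*$ and $Q^*$. We write
$$N=|S||A|,\qquad H=\frac1{1-\gamma},\qquad d=\max_{s,a}|\operatorname{supp}p(\cdot|s,a)|\le|S|.$$
For a distribution $p$ and a function $f$ on states, $pf=\sum_{s'}p(s')f(s')$.

Let $E_t$ denote expectation given the history up to the arrival at $s_t$. The **value of the algorithm's non-stationary policy** at time $t$ is $W_t=E_t\sum_{j\ge0}\gamma^jr_{t+j}$. It satisfies
$$0\le W_t\le V^*(s_t),\qquad W_t=E_t[r_t+\gamma W_{t+1}].$$

**Definition 2.1** ([2]). *The **total cost of exploration** at accuracy $\epsilon$ is*
$$\mathrm{TCE}(\epsilon)=\sum_{t\ge0}\epsilon_e(t),\qquad \epsilon_e(t)=\big(V^*(s_t)-W_t-\epsilon\big)^+.$$

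Thus $V^*(s_t)-W_t\le\epsilon+\epsilon_e(t)$ for all $t$, which is the form used in [1].

## 3 The median of means

The **median of means** splits $n$ independent samples into $m$ equal blocks and returns the median of the block averages. Any upper or lower bound that holds for more than half of the averages also holds for their median.

Suppose that i.i.d. blocks each fail some test with probability $q\le2/9$. There are at most $2^m$ patterns in which at least half of them fail, and each has probability at most $(q(1-q))^{m/2}$. Hence
$$P(\text{at least half of the blocks fail})\le(56/81)^{m/2}\le e^{-9m/50}.\tag{1}$$

We use **Cantelli's inequality** in the following form: a centered variable of variance at most $v$ exceeds $2\sqrt v$ with probability at most $1/5$. **Ville's inequality** states that a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

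## 4 The Median-PAC algorithm

The parameters are a tolerance $\epsilon_a>0$, a number of blocks $m$ (called $k_m$ in [1]), and a largest batch size $k=2^{L-1}m$, where $L\ge1$ is an integer. Put $\epsilon_b=\epsilon_a\sqrt k$.

The successive samples of each state-action form $L$ disjoint **batches** of sizes $m,2m,\dots,k$, and later samples are ignored. A batch is **installed** when it is complete, replacing its predecessor. Write $\tilde V(s)=\max_a\tilde Q(s,a)$. If the installed batch of $(s,a)$ has size $n$, define
$$\tilde B\tilde Q(s,a)=\min\Big\{Q_{\max},\ \frac{\epsilon_b}{\sqrt n}+\text{median of the $m$ block averages of }r+\gamma\tilde V(s')\Big\}.$$
If no batch is installed, put $n=0$ and $\tilde B\tilde Q(s,a)=Q_{\max}$.

**Algorithm 1** (Median-PAC [1]). Start from $\tilde Q\equiv Q_{\max}$ and repeat:

1. Take an action that maximizes $\tilde Q$ at the current state.
2. Record the sample, and install its batch if the batch is now complete.
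3. While $\|\tilde B\tilde Q-\tilde Q\|_\infty>\epsilon_a$, set $\tilde Q\leftarrow\tilde B\tilde Q$.

Step 3 terminates because $\tilde B$ is a $\gamma$-contraction. It changes $\tilde Q$ only after an installation.

No tie-breaking rule is specified in [1]. We take the lowest-numbered maximizer. Our upper bounds hold for every deterministic rule.

## 5 Analysis

**Definition 5.1.** *For a function $V$ on states, let $\sigma(V)$ be the largest standard deviation of $r+\gamma V(s')$ over all state-actions. Put $\sigma_*=\sigma(V^*)$, and let $\tilde\sigma$ be the supremum of $\sigma(\tilde V)$ over the value functions that Median-PAC can produce.*

Given a number $\sigma$, set
$$\epsilon_u=\max\{0,\sigma\sqrt{4m}-\epsilon_b\},\qquad \epsilon=(2\epsilon_u+5\epsilon_a)H.$$
The published statement is the following.

**Claim 5.2** (Theorem 5.4 of [1]). *Let $\sigma=\tilde\sigma$ and $m=\lceil\frac{50}9\ln(4L_0N^2/\delta)\rceil$, where $L_0=\log_2(4Q_{\max}^2/\epsilon_a^2)$. Let $T=\lceil H\ln(Q_{\max}/(H\epsilon_a))\rceil$, and assume $\theta=4T\ln(L/\delta)/(mN+1)<1$. With probability at least $1-\delta$,*
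$$\mathrm{TCE}(\epsilon)<c_0\Big((2m+L)Q_{\max}+\big(8+\tfrac8{\sqrt2}\big)\epsilon_ak\Big),\qquad c_0=\frac{(N+1)(1+\log_2T)T}{1-\sqrt\theta}.\tag{2}$$
*If $k/m$ is the least power of two that is at least $4\sigma^2/\epsilon_a^2$, and $\epsilon_0=5H\epsilon_a$, then*
$$\mathrm{TCE}(\epsilon_0)=\tilde O\Big(\Big(\frac{\sigma^2H^2}{\epsilon_0}+HQ_{\max}\Big)N\Big).\tag{3}$$

The relation between $\epsilon_0$ and $\epsilon_a$ is printed as $\epsilon_0=(1-\gamma)\epsilon_a$. We have written the one that substitution requires, and our counterexample refutes both versions. Nothing below changes if the factor $4T$ in $\theta$ is read as $2T^2$.

Our main theorem is the corrected statement.

**Theorem 5.3.** *Let $0<\delta<1$ and $\sigma\ge\sigma_*$. Suppose that*
$$m\ge\frac{50}9\ln\frac{4LN}\delta\tag{4}$$
*and*
$$\frac km\ge\frac{300\,L\,d\,H\,Q_{\max}}{\epsilon_a}.\tag{5}$$
*Then with probability at least $1-\delta$,*
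$$\mathrm{TCE}(\epsilon)\le3HN\big((2m+L)Q_{\max}+12\,\epsilon_ak\big).\tag{6}$$

*Proof outline.* The full proof is in Appendix A. With high probability, most blocks of every batch are accurate at $V^*$ and have a small chi-square statistic. Neither property mentions $\tilde Q$. They imply that $\epsilon_e(t)$ is dominated by a bounded process satisfying $D_t\le c_t+(1-\frac9{10H})E_tD_{t+1}$. The charges $c_t$ have a deterministically bounded sum, and summing the inequality gives (6). □

Bound (6) implies (2). If $\epsilon\ge Q_{\max}$, the cost is zero. Otherwise $T\ge H\ln5$ and $T\ge2$, so $c_0>3HN$.

The hypotheses differ from those of Claim 5.2 in three ways.

1. Condition (5) is new, and the condition $\theta<1$ is no longer needed. Section 6 shows that (5) cannot be dropped.
2. Variance is measured at $V^*$. We do not claim that $\sigma_*\le\tilde\sigma$. Section 5.2 gives a version with $\tilde\sigma$.
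3. Condition (4) replaces the exact choice of $m$. The published choice satisfies it whenever $L\le NL_0$. The failure probability computed in [1] already requires $L$ to be at most about $L_0$.

### 5.1 Choosing the parameters

Given $\epsilon_0$, put $\epsilon_a=\epsilon_0/(5H)$. Let $k/m$ be the least power of two that satisfies (5) and is at least $4\sigma^2/\epsilon_a^2$. Let $m$ be the least integer satisfying (4). Then $\epsilon_u=0$, and (6) gives
$$\mathrm{TCE}(\epsilon_0)=\tilde O\Big(\Big(\frac{\sigma^2H^2}{\epsilon_0}+dH^2Q_{\max}\Big)N\Big).$$
This is the published rate (3) whenever $\epsilon_0\le\sigma^2/(dQ_{\max})$.

### 5.2 Keeping the original variance

The same argument covers every $k$ and the original quantity $\tilde\sigma$, at the price of a factor of order $d$ in the variance.

**Theorem 5.4.** *Redefine $\epsilon_u=\max\{0,\tilde\sigma\sqrt{5dm}-\epsilon_b\}$, keeping $\epsilon=(2\epsilon_u+5\epsilon_a)H$. If (4) holds and $H\ln(2/\delta)\le mN$, then (6) holds with probability at least $1-\delta$.*

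The proof is in Appendix A. When $\delta\le1/2$ and $\epsilon<Q_{\max}$, the second hypothesis follows from $\theta<1$.

## 6 A counterexample

**Theorem 6.1.** *Let $\gamma=1/8$, $Q_{\max}=1$, $\epsilon_a=2^{-17}$ and $k=2^{22}m$. There is an absolute constant $c>0$ such that, for all sufficiently large $|S|$ and all integers $m$ with $\ln|S|\le m\le|S|^{1/10}$, some MDP with $|S|$ states has these properties:*

- *It has two actions, rewards in $[0,1]$, and $\tilde\sigma=\sigma_*=2^{-7}$.*
- *With probability at least $3/4$, Median-PAC incurs $\mathrm{TCE}(5H\epsilon_a)\ge c|S|^2/m^8$.*

Here $k/m=4\tilde\sigma^2/\epsilon_a^2$ exactly, so $\epsilon_u=0$. Fix $\delta\le1/2$ and take the published $m=\Theta(\log|S|)$. For large $|S|$, every hypothesis of Claim 5.2 holds, and the claim promises a cost of $O(|S|\log|S|)$. The actual cost is $\Omega(|S|^2/\log^8|S|)$, so both (2) and (3) are false.

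Taking $m=\lfloor|S|^{1/10}\rfloor$ shows further that (5) cannot be replaced by a lower bound on $k$ that is polylogarithmic in $|S|$.

*Proof outline.* The full proof is in Appendix B. A suboptimal action leads through two layers of random states. The MDP steers exploration so that the few second-layer states appearing in the empirical model of this action keep their optimistic value. The action therefore looks perfect. The agent can discover its mistake only by hitting a rare state in both layers in succession, which takes nearly quadratically many attempts. □

The construction relies on the fixed tie-breaking order, and we make no claim about randomized tie-breaking.

## 7 Related work

The algorithm, the form of the bound and the use of Cantelli's inequality within blocks are due to Pazis, Parr and How [1], building on [2]. We know of no later proof or correction of their theorem. The median of means goes back to [3, 4].

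Appendix A adapts ideas from regret analysis. Azar, Osband and Munos [5] apply concentration at $V^*$ and absorb the remaining error into a factor $1+O(1/H)$. Liu and Su [6] and He, Zhou and Gu [7] sum one-step inequalities along the trajectory of a discounted MDP, and the decomposition in [7] is the closest to ours. Zanette and Brunskill [8] use the finite-horizon analogue of $\sigma_*$. Zamir, Zurek and Chen [9] obtain variance-dependent discounted regret with a lower-order term proportional to $dN$, like ours.

The closest work on the estimator is by Cassel and Rosenberg [10], who analyze a quantile of means in finite-horizon MDPs. They note that Bellman backups break independence, and they prove optimism from monotonicity of the quantile and accuracy at $V^*$, as we do. Pananjady and Wainwright [11] study a median-of-means Bellman operator for policy evaluation. Asking that most blocks be accurate in a Hilbert norm is a standard device in multivariate estimation [12].

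The failure in Section 6 is an instance of overfitting through adaptive reuse of data [13]. It is specific to the algorithm: MORMAX [14], for example, has sample complexity nearly linear in $N$.

## Appendix A: Analysis

We may assume $\epsilon<Q_{\max}$, since otherwise the cost is zero. Put
$$\alpha=\epsilon_a+\frac{\epsilon_u}2,\qquad \rho=\gamma+\frac1{10H}=1-\frac9{10H},\qquad \beta=150\,dmHQ_{\max},\qquad b(n)=\frac{2\epsilon_b}{\sqrt n}+\frac\beta n.$$
Then $\alpha H\le\epsilon/4\le Q_{\max}/4$, and (5) says that $2L\beta\le\epsilon_ak$.

**Definition A.1.** *Consider a batch of size $n$ for $(s,a)$, and write $p=p(\cdot|s,a)$. For a block with average reward $\hat r$ and empirical next-state distribution $\hat p$, let*
$$X=\hat r+\gamma\hat pV^*-Q^*(s,a),\qquad \chi=\sum_{s':\,p(s')>0}\frac{(\hat p(s')-p(s'))^2}{p(s')}.$$
*The batch is **good** if*

- *more than half of its blocks have $X\ge-2\sigma\sqrt{m/n}$, and*
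- *more than half of its blocks have both $X\le2\sigma\sqrt{m/n}$ and $\chi\le45dm/n$.*

**Lemma A.2.** *With probability at least $1-\delta/2$, all batches are good.*

*Proof.* Draw an i.i.d. sequence of outcomes for each state-action in advance, and reveal the next outcome at each visit. Every batch is then a fixed segment of one sequence, whether or not the algorithm completes it.

In each block, $X$ is centered with variance at most $\sigma^2m/n$, and $E\chi=\frac mn\sum_{s':\,p(s')>0}(1-p(s'))\le dm/n$. By the inequalities of Cantelli and Markov, a block fails the first test with probability at most $\frac15$, and the second with probability at most $\frac15+\frac1{45}=\frac29$. There are $NL$ batches, so by (1) and (4) the total failure probability is at most $2NLe^{-9m/50}\le\delta/2$. □

The next lemma is deterministic, so it does not matter how $\tilde Q$ depends on the data.

**Lemma A.3.** *Suppose that the installed batches are good, $\tilde Q\le Q_{\max}$, and $\|\tilde B\tilde Q-\tilde Q\|_\infty\le\epsilon_a$. Let $U=\tilde V+\alpha H$. Then $U\ge V^*$, and every $(s,a)$ with batch size $n>0$ satisfies*
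$$\tilde Q(s,a)+\alpha H\le Q^*(s,a)+\rho\,p(U-V^*)+2\alpha+b(n).\tag{7}$$

*Proof.* By (4), $n\ge m\ge4$ for every batch. Hence $2\sigma\sqrt{m/n}\le\epsilon_b/\sqrt n+\epsilon_u/2$.

Let $\mu=\max_{s,a}(Q^*-\tilde Q)^+$, so that $\tilde V\ge V^*-\mu$. In a good batch, more than half of the block averages of $r+\gamma\tilde V(s')$ are at least
$$Q^*(s,a)-\gamma\mu-\epsilon_b/\sqrt n-\epsilon_u/2.\tag{8}$$
Since also $Q_{\max}\ge Q^*$, we get $\tilde B\tilde Q\ge Q^*-\gamma\mu-\epsilon_u/2$ at every state-action. Therefore $\mu\le\gamma\mu+\alpha$, which gives $U\ge V^*$.

Now $\Delta=U-V^*$ takes values in $[0,\frac54Q_{\max}]$. For a block that passes the second test, Cauchy–Schwarz and the AM–GM inequality give
$$(\hat p-p)\Delta\le\sqrt{\chi\,p(\Delta^2)}\le\sqrt{\tfrac54Q_{\max}\chi\cdot p\Delta}\le\frac{p\Delta}{10H}+\frac{25}8HQ_{\max}\chi\le\frac{p\Delta}{10H}+\frac\beta n.$$
The block's average of $r+\gamma\tilde V(s')$ equals $Q^*(s,a)+X+\gamma\hat p\Delta-\gamma\alpha H$, so it is at most
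$$Q^*(s,a)+\rho\,p\Delta-\gamma\alpha H+\epsilon_b/\sqrt n+\epsilon_u/2+\beta/n.\tag{9}$$
The median obeys the same bound. Adding the bonus $\epsilon_b/\sqrt n$, the tolerance $\epsilon_a$ and the shift $\alpha H$ gives (7). □

**Lemma A.4.** *Let $D_t\in[0,Q_{\max}]$ and $c_t\ge0$ be adapted processes with $\sum_tc_t\le C$ for a constant $C$, and with*
$$D_t\le c_t+\rho E_tD_{t+1}.$$
*Put $\lambda=1-\rho$. With probability at least $1-\delta/2$,*
$$\sum_{t\ge0}D_t\le\frac2\lambda\Big(C+Q_{\max}+\frac{Q_{\max}}\lambda\ln\frac2\delta\Big).$$

*Proof.* Let $\kappa=1-\lambda/2$. For $0\le y\le\lambda$ we have $e^{-y}\le1-y+y^2/2\le1-\kappa y$. Thus
$$E_t\exp(-\lambda D_{t+1}/Q_{\max})\le\exp(-\kappa\lambda E_tD_{t+1}/Q_{\max}),$$
so $\exp\big(\frac\lambda{Q_{\max}}\sum_{t<\tau}(\kappa E_tD_{t+1}-D_{t+1})\big)$ is a supermartingale in $\tau$.

Write $\Sigma_\tau=\sum_{t<\tau}D_t$ and $K=Q_{\max}+\frac{Q_{\max}}\lambda\ln\frac2\delta$. By Ville's inequality, with probability at least $1-\delta/2$,
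$$\kappa\sum_{t<\tau}E_tD_{t+1}\le\Sigma_\tau+K\qquad\text{for all }\tau.$$
Summing the hypothesis then gives $\kappa\Sigma_\tau\le C+\rho\Sigma_\tau+K$. Since $\kappa-\rho=\lambda/2$, the lemma follows on letting $\tau\to\infty$. □

**Proof of Theorem 5.3.** Let $G_t$ be the event that all batches installed before step $t$ are good. Let $U_t$ be the function $U$ at step $t$, and define
$$D_t=\mathbf 1_{G_t}\big(U_t(s_t)-W_t-\epsilon\big)^+\in[0,Q_{\max}].$$
If all batches are good, Lemma A.3 gives $\epsilon_e(t)\le D_t$ for every $t$.

Let $n_t$ be the size of the installed batch of $(s_t,a_t)$, and set
$$c_t=\begin{cases}Q_{\max}&\text{if $n_t=0$ or step $t$ completes a batch},\\ 0&\text{if }n_t=k,\\ b(n_t)&\text{otherwise.}\end{cases}$$
Visit counts determine which case applies, so $c_t$ is known before the outcome of step $t$.

*The one-step inequality.* We claim that $D_t\le c_t+\rho E_tD_{t+1}$. This is immediate off $G_t$ and in the first case above. In the remaining cases no batch is installed, so $U_{t+1}=U_t$ and $G_{t+1}$ holds. The Bellman equations and $W_{t+1}\le V^*(s_{t+1})$ give
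$$Q^*(s_t,a_t)-W_t=\gamma E_t[V^*(s_{t+1})-W_{t+1}]\le\rho E_t[V^*(s_{t+1})-W_{t+1}].$$
Adding (7) for the greedy action yields
$$U_t(s_t)-W_t\le\rho E_t[U_{t+1}(s_{t+1})-W_{t+1}]+2\alpha+b(n_t).$$
We have $b(n_t)\le b(k)+c_t$ and $2\alpha+b(k)\le\epsilon_u+\frac92\epsilon_a\le(1-\rho)\epsilon$. Subtracting $\epsilon$ and taking positive parts proves the claim.

*The total charge.* Each state-action falls under the first case at most $m+L-1$ times. It is taken at most $2n$ times while its batch size is $n\in\{m,2m,\dots,k/2\}$. Over these sizes,
$$\sum_n2n\,b(n)\le4\epsilon_b\sqrt k\sum_{i\ge1}2^{-i/2}+2L\beta\le\big(4(1+\sqrt2)+1\big)\epsilon_ak\le11\epsilon_ak.$$
So we may take $C=N((m+L-1)Q_{\max}+11\epsilon_ak)$.

By Lemmas A.2 and A.4, with probability at least $1-\delta$,
$$\mathrm{TCE}(\epsilon)\le3H\Big(N\big((m+L)Q_{\max}+11\epsilon_ak\big)+HQ_{\max}\ln\frac2\delta\Big).\tag{10}$$
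Finally, (4) and (5) give $HQ_{\max}\ln(2/\delta)\le HQ_{\max}m\le\epsilon_ak$, and (6) follows. □

**Proof of Theorem 5.4.** Take $\beta=0$ and change the definition of a good batch as follows. For a fixed $(s,a)$, the centered reward and the centered functions of $s'$ span a space of square-integrable random variables of dimension at most $d$. Choose an orthonormal basis, and let $\chi$ be the sum of the squared block averages of its elements. Then $E\chi\le dm/n$. Call a batch good if more than half of its blocks have $\chi\le5dm/n$. Lemma A.2 follows as before from Markov's inequality and (1).

For every $\tilde V$ that the algorithm produces, the centered version of $r+\gamma\tilde V(s')$ lies in this space and has norm at most $\tilde\sigma$. By Cauchy–Schwarz, in a block with $\chi\le5dm/n$ the average of $r+\gamma\tilde V(s')$ is within
$$\tilde\sigma\sqrt{5dm/n}\le\epsilon_b/\sqrt n+\epsilon_u/2$$
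of $Q^*(s,a)+\gamma p(\tilde V-V^*)$. This gives (8) and (9), and hence Lemma A.3 for these $\tilde V$. The derivation of (10) is unchanged, and $H\ln(2/\delta)\le mN$ turns (10) into (6). □

## Appendix B: The counterexample

We use the parameters of Theorem 6.1. Take sets of states $Y$ and $Z$ with
$$|Y|=\Big\lfloor\frac{|S|}{10^4mk^3}\Big\rfloor=\Theta(|S|/m^4),\qquad |Z|=500k^3|Y|.$$
Add a state $x$, and states $f_z,g_z$ for each $z\in Z$. Form a list $v_1,\dots,v_J$ in five consecutive **stages**:

1. Each $y\in Y$, repeated $k-m$ times.
2. Each $g_z$, repeated $2m$ times.
3. Each $y\in Y$, repeated $k-1$ times.
4. The state $x$, repeated $2k-m$ times.
5. Each $z\in Z$, repeated $2m-2$ times.

For $1\le j\le J$, add control states $h_j,h_j',h_j''$, and write $h_{J+1}=x$. The agent starts at $h_1$. The table gives the next state and reward of each action. A **full** action is one with reward $1-\gamma$.

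| State | Action 0 | Action 1 |
|---|---|---|
| $x$ | uniform on $Y$; full | $x$; full |
| $y\in Y$ | uniform on $Z$; full | $x$; reward $1-\gamma-2^{-10}$ |
| $z\in Z$ | $f_z$; full | $f_z$; full |
| $f_z$ | $h_1$; reward $0$ | $h_1$; reward $0$ |
| $g_z$ | $f_z$; full | $z$; full |
| $h_j$ | $h_j'$; full | $h_{j+1}$; full |
| $h_j'$ | $h_j''$; reward $1/2$ | $h_j'$; reward $0$ |
| $h_j''$ | $h_1$; reward $0$ | $v_j$; reward $0$ |

Since $J\le5m|Z|$, this uses at most $20m|Z|-3\le|S|-3$ states. The remaining states are unreachable, and all but one of them are absorbing with reward $0$. The last one moves with equal probability to two of the absorbing states, with rewards $0$ and $\gamma^2$ respectively.

All true and estimated values lie in $[0,1]$. Every state of $Y\cup Z$ has a full action, so $V^*$ and every $\tilde V$ lie in $[1-\gamma,1]$ there. Each reachable backup therefore has standard deviation at most $\gamma^2/2$, and the last unreachable state attains this value. Thus $\tilde\sigma=\sigma_*=2^{-7}$.

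Call a state-action **tried** once it has been taken $m$ times. Call a state **fresh** if it has an untried action, and **spent** otherwise. We use two facts about the estimates $\tilde Q$ and $\tilde V$.

**(F1)** Untried actions and fresh states have estimate exactly $1$. A full action keeps estimate $1$ as long as all next states in its installed batch have estimate $1$, because every backup then returns $1$. In particular, at all times
$$\tilde Q(x,1)=\tilde Q(h_j,1)=1,\qquad \tilde Q(y,1)\ge1-2^{-10}.$$

**(F2)** Every bonus is at most $\epsilon_a\sqrt{k/m}=2^{-6}$. Whenever the agent acts, a tried deterministic action therefore satisfies
$$r\le\tilde Q(s,a)\le r+\gamma\tilde V(s')+2^{-6}+\epsilon_a.$$
Its estimate is below $1/6$ if $r=0$, and lies in $[1/2,2/3]$ if $r=1/2$. Consequently, a tried full action leading to a spent $f_z$ or a spent $h_j'$ has estimate at most $1-2^{-6}$.

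**Lemma B.1.** *The agent's successive exits from the control states are to $v_1,\dots,v_J$, in this order. Every later exit is to $x$.*

*Proof.* We apply (F1), (F2) and the tie-breaking rule. While $h_j'$ is fresh, the agent takes action 0 at $h_j$. Its first $m$ arrivals at $h_j$ continue along $h_j',h_j'',h_1$.

On the next arrival, action 0 at $h_j'$ is tried, so the agent takes the self-loop $m$ times. It then takes action 0 to $h_j''$, where it chooses the untried action and exits to $v_j$. Now $h_j'$ is spent, so every later arrival at $h_j$ continues to $h_{j+1}$. The control states can be entered only at $h_1$, and the lemma follows by induction on $j$. □

**Proof of Theorem 6.1.** Let $\xi_1,\xi_2,\dots$ be the successive outcomes of $(x,0)$. Let $\zeta_1,\zeta_2,\dots$ be the successive outcomes of the state-actions $(y,0)$, pooled over $y$. These are independent uniform sequences in $Y$ and $Z$. Put $Y^*=\{\xi_1,\dots,\xi_{2k-m}\}$.

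Consider the schedule in which action 0 is always taken at $x$ and in $Y$ during stages 1–4. We verify below that the agent follows it. Under this schedule:

- Stage 1 completes the batches of sizes $m,\dots,k/2$ of every $(y,0)$.
- Stage 3 leaves the last batch of every $(y,0)$ one sample short.
- Stage 4 completes that batch exactly for $y\in Y^*$, and completes all batches of $(x,0)$.

These stages use at most $4k|Y|$ of the $\zeta_i$. Call an index $i$ **special** if the schedule places $\zeta_i$ in the last batch of some $(y,0)$ with $y\in Y^*$, and call the state $\zeta_i$ special as well. There are at most $2k^2$ special indices, and they are determined by the sequence $\xi$ alone.

*Three likely events.* Let $R=24k|Y|$.

- (E1) No state occurs $m$ or more times among $\zeta_1,\dots,\zeta_R$. This fails with probability at most $|Z|(R/|Z|)^m\le|S|\,20^{-m}=o(1)$.
- (E2) Each special state occurs only once among $\zeta_1,\dots,\zeta_R$. This fails with probability at most $2k^2R/|Z|<1/10$.
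- (E3) At most $20k|Y|$ of the $|Y|^2$ terms following $\xi_{2k-m}$ lie in $Y^*$. Their expected number is at most $2k|Y|$, so this fails with probability at most $1/10$.

For large $|S|$, all three events hold together with probability at least $3/4$. Assume that they do.

*Stages 1–4.* As long as all of $Z$ is fresh, (F1) gives $\tilde Q(y,0)=\tilde Q(x,0)=1$. The agent then follows the schedule and returns to $h_1$ after each $v_j$. Let $e_z$ be the number of scheduled draws of $z$ in stage 1, and $l_z$ the number in stages 3 and 4. By (E1), $e_z+l_z<m$.

The state $f_z$ becomes spent on its $2m$-th visit, and stage 1 gives it $e_z$ visits. In stage 2, the agent therefore goes directly from $g_z$ to $f_z$ exactly $2m-e_z$ times. At that point $f_z$ is spent and $(g_z,0)$ is tried. By (F2), the remaining $e_z$ visits to $g_z$ use the untried action and lead to $z$.

By the end of stage 4, $z$ has thus received $2e_z+l_z<2m$ visits. So all of $Z$ remains fresh throughout these stages, and the schedule is followed.

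*Stage 5.* Each $z$ has fewer than $m$ visits before $f_z$ is spent. From then on, (F2) shows that its tried actions have estimate at most $1-2^{-6}$, so its untried actions are preferred. Hence $z$ becomes spent exactly on its $2m$-th visit.

After stage 5, $z$ has had $2e_z+l_z+2m-2$ visits. Every state drawn in stage 1 is therefore spent. By (E2), a special state has $e_z=0$ and $l_z=1$, so it is still fresh.

*After stage 5.* If $y\notin Y^*$, the installed batch of $(y,0)$ has size $k/2$ and was drawn in stage 1. All of its next states are spent, so
$$\tilde Q(y,0)\le1-\gamma+\gamma(1-2^{-6})+\sqrt2\,\epsilon_a+\epsilon_a<1-2^{-10}\le\tilde Q(y,1).$$
The agent never again takes action 0 at such a $y$.

If $y\in Y^*$, the installed batch of $(y,0)$ contains only special states. The installed batch of $(x,0)$ contains only states of $Y^*$. By (F1), as long as the special states remain fresh, $\tilde Q(x,0)=1$ and the agent takes action 0 at $x$. It returns to $x$ after each such step, either directly from $Y$ or by Lemma B.1.

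A new $\zeta_i$ is drawn only when $(x,0)$ leads into $Y^*$. By (E3), the next $|Y|^2$ visits to $x$ use no index beyond $R$. By (E2), they lead to no special state. So the agent takes action 0 on all of these visits.

*The cost.* The self-loop gives $V^*(x)=1$. Since $V^*(f_z)\le\gamma$, we have $Q^*(y,0)\le1-\gamma^2+\gamma^3<1-2^{-10}$. Hence $V^*(y)=1-2^{-10}$ and $Q^*(x,0)=1-2^{-13}$.

At each of the $|Y|^2$ visits, $W_t\le Q^*(x,0)$. Since $5H\epsilon_a<2^{-14}$, we conclude that
$$\mathrm{TCE}(5H\epsilon_a)\ge2^{-14}|Y|^2=\Omega(|S|^2/m^8).\qquad\square$$
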